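# A short proof of the optimal value bounds in interval fractional linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Mostafaee and Hladík (2020) determined the best and the worst optimal value of a fractional linear program with interval data, in which one coefficient vector is shared by the numerator and the denominator. Their main theorem concerns equality constraints and nonnegative variables. It assumes that every instance is feasible and has a positive denominator on its feasible set. We give a short proof under the same assumptions. Once a level of the objective is fixed, each interval parameter occurs only once, and a sign determines its extremal value. The only result used without proof is Farkas' lemma. The argument also covers their theorem on inequality constraints, and it shows that one of the four terms in each formula is redundant.

**Keywords** Interval analysis · Fractional linear programming · Optimal value range · Farkas' lemma · Dependent data

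**Mathematics Subject Classification** 90C31 · 90C32 · 65G40

## 1 Introduction

The subject of this note is the program

$$
\min\ \frac{p^Tx+q_1^Ty+c}{p^Tx+q_2^Ty+d}\quad\text{s.t.}\quad (x,y)\in M(A,B,b), \tag{1}
$$

where $x\in\mathbb R^k$, $y\in\mathbb R^{n-k}$, and the polyhedron $M(A,B,b)$ is given by $m$ linear constraints together with $x,y\ge0$. Each coefficient is only known to lie in an interval, and we ask how small and how large the optimal value can be.

**State-of-the-art** For linear objectives, the answer is Rohn's theorem on the optimal value range (Fiedler et al. 2006, Theorem 3.2). Hladík (2009) and Novotná et al. (2020) studied the worst optimal value through the dual program. Hladík (2010) treated generalized fractional programs with inequality constraints and independent intervals.

For (1), the range was found by Mostafaee and Hladík (2020), and theirs is the only proof known to us. It distinguishes cases by the sign of the numerator at an optimal solution, and it invokes Rohn's theorem for each bound. For the upper bound, it further applies the transformation of Charnes and Cooper (1962), passes to the dual, and appeals to the theory of interval linear inequalities.

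We fix a level $\theta$ first and choose the endpoints of the intervals afterwards. Rohn's theorem, the transformation and the cases on the numerator are then unnecessary, and no optimal solution needs to exist.

The individual ideas are known. Replacing a ratio $N/D$ by $N-\theta D$ is the parametric method of Dinkelbach (1967), which Gorissen (2015) applied to robust programs with uncertainty shared by $N$ and $D$. Hladík (2010) also chooses endpoints by the sign of the level, and the comparison of $\theta$ with $1$ is the last step in the proof of Mostafaee and Hladík. Reading a sign vector off a dual solution is Rohn's technique. The description of the union of feasible sets, which we reprove, goes back to Oettli and Prager (1964). Our contribution is to combine these ideas into one direct argument.

**Notation** Inequalities between vectors or matrices are entrywise. We write $\boldsymbol A=\{A:\underline A\le A\le\overline A\}$ for an interval matrix, and similarly for vectors and scalars. For $z\in\{\pm1\}^m$, the $i$th rows of $A_{ze}$, $B_{ze}$, $b_z$ are those of $\underline A,\underline B,\overline b$ if $z_i=1$, and those of $\overline A,\overline B,\underline b$ if $z_i=-1$. The numerator and the denominator in (1) are denoted by $N$ and $D$. We put $\sup\emptyset=-\infty$.

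**An interval fractional linear programming problem** An *instance* of (1) consists of *constraint data* $A\in\boldsymbol A$, $B\in\boldsymbol B$, $b\in\boldsymbol b$ and *objective data* $p\in\boldsymbol p$, $q_1\in\boldsymbol q_1$, $q_2\in\boldsymbol q_2$, $c\in\boldsymbol c$, $d\in\boldsymbol d$. All entries are chosen independently, but the same $p$ is used in $N$ and in $D$.

**The problem formulation** The optimal value $f$ of an instance is the infimum of $N/D$ over its feasible set. We seek

$$
\underline f:=\inf f,\qquad \overline f:=\sup f,
$$

both taken over all instances. Infinite values are permitted.

**Content** Section 2 proves the main theorem, which concerns equations, and discusses the cost of evaluating it. Section 3 applies the same argument to inequalities.

## 2 Equality constrained feasible set

Let $M(A,B,b)$ be described by

$$
Ax+By=b,\quad x,y\ge0. \tag{2}
$$

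We keep the two assumptions of Mostafaee and Hladík.

- **(A1)** Every instance has a feasible point.
- **(A2)** In every instance, $D>0$ at all feasible points.

We use the affine form of Farkas' lemma (Schrijver 1986, Corollary 7.1h), written for a system in standard form.

**Lemma 1** (Farkas) *Suppose that the real system $Gu=b$, $u\ge0$ is solvable. Then $r^Tu+\rho\ge0$ holds for all its solutions if and only if some $w$ satisfies $G^Tw\le r$ and $-b^Tw\le\rho$.*

Let $U$ be the set of all $(x,y)$ such that

$$
\underline Ax+\underline By\le\overline b,\quad \overline Ax+\overline By\ge\underline b,\quad x,y\ge0. \tag{3}
$$

The following is Theorem 1 of Mostafaee and Hladík (2020), with its last sentence added.

**Theorem 1** *Under (A1) and (A2), the program (1) with constraints (2) satisfies*

$$
\underline f=\min\{f_1(\underline p),\,f_1(\overline p),\,f_2(\underline p),\,f_2(\overline p)\}, \tag{4}
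$$

$$
\overline f=\max_{z\in\{\pm1\}^m}\max\{f_3(z),\,f_4(z),\,f_5(z),\,f_6(z)\}, \tag{5}
$$

*where*

$$
f_1(p)=\inf_{(x,y)\in U}\frac{p^Tx+\underline{q_1}^Ty+\underline c}{p^Tx+\overline{q_2}^Ty+\overline d},\qquad
f_2(p)=\inf_{(x,y)\in U}\frac{p^Tx+\underline{q_1}^Ty+\underline c}{p^Tx+\underline{q_2}^Ty+\underline d},
$$

*and, with variables $\theta\in\mathbb R$ and $w\in\mathbb R^m$,*

$$
\begin{aligned}
f_3(z)&=\sup\{\theta:\ \theta\ge1,\ A_{ze}^Tw\le(1-\theta)\underline p,\ B_{ze}^Tw\le\overline{q_1}-\theta\underline{q_2},\ -b_z^Tw\le\overline c-\theta\underline d\},\\
f_4(z)&=\sup\{\theta:\ \theta\le1,\ A_{ze}^Tw\le(1-\theta)\overline p,\ B_{ze}^Tw\le\overline{q_1}-\theta\underline{q_2},\ -b_z^Tw\le\overline c-\theta\underline d\},\\
f_5(z)&=\sup\{\theta:\ \theta\ge1,\ A_{ze}^Tw\le(1-\theta)\underline p,\ B_{ze}^Tw\le\overline{q_1}-\theta\overline{q_2},\ -b_z^Tw\le\overline c-\theta\overline d\},\\
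f_6(z)&=\sup\{\theta:\ \theta\le1,\ A_{ze}^Tw\le(1-\theta)\overline p,\ B_{ze}^Tw\le\overline{q_1}-\theta\overline{q_2},\ -b_z^Tw\le\overline c-\theta\overline d\}.
\end{aligned}
$$

*Both formulae remain true when $f_2(\overline p)$ and $f_5(z)$ are omitted.*

*Proof* For any real $\theta$,

$$
N-\theta D=(1-\theta)p^Tx+(q_1-\theta q_2)^Ty+(c-\theta d). \tag{6}
$$

Each parameter occurs once on the right. Hence one choice of objective data, the *low data for $\theta$*, minimizes all the coefficients in (6) simultaneously. The opposite endpoints, the *high data for $\theta$*, maximize them. The low data have $\underline{q_1},\underline c$, the high data have $\overline{q_1},\overline c$, and the rest is determined by the signs of $\theta$ and $1-\theta$:

| level | low data | used in | high data | used in |
|---|---|---|---|---|
| $\theta\le0$ | $\underline p,\ \underline{q_2},\ \underline d$ | $f_2(\underline p)$ | $\overline p,\ \overline{q_2},\ \overline d$ | $f_6$ |
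| $0\le\theta\le1$ | $\underline p,\ \overline{q_2},\ \overline d$ | $f_1(\underline p)$ | $\overline p,\ \underline{q_2},\ \underline d$ | $f_4$ |
| $\theta\ge1$ | $\overline p,\ \overline{q_2},\ \overline d$ | $f_1(\overline p)$ | $\underline p,\ \underline{q_2},\ \underline d$ | $f_3$ |

(i) For fixed $x,y\ge0$, the $i$th entry of $Ax+By-b$ ranges over the interval from $(\underline Ax+\underline By-\overline b)_i$ to $(\overline Ax+\overline By-\underline b)_i$. Different entries depend on different rows of data, so all of them can be made zero exactly when (3) holds. Thus $U$ is the union of the feasible sets, and $\underline f$ is the infimum of $N/D$ over $U$ and all objective data. This gives "$\le$" in (4).

Conversely, take any point of $U$ and any objective data, and put $\theta:=N/D$, so that (6) is zero. As $x,y\ge0$, passing to the low data for $\theta$ makes (6) nonpositive. By (A2), the new ratio is at most $\theta$. Hence one of $f_2(\underline p)$, $f_1(\underline p)$, $f_1(\overline p)$ is at most $\theta$, which gives "$\ge$".

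(ii) Take an instance with optimal value $f$, and a real $\theta$. By (A2), we have $\theta\le f$ if and only if (6) is nonnegative on the feasible set. By (A1) and Lemma 1, this holds if and only if some $w$ satisfies

$$
A^Tw\le(1-\theta)p,\qquad B^Tw\le q_1-\theta q_2,\qquad -b^Tw\le c-\theta d. \tag{7}
$$

The constraints of each of $f_3(z),\dots,f_6(z)$ include (7) for a particular instance, so none of these values exceeds $\overline f$. This gives "$\ge$" in (5).

Conversely, take any instance and any real $\theta\le f$, and let $w$ satisfy (7). Put $z_i:=1$ if $w_i\ge0$, and $z_i:=-1$ otherwise. Passing to $A_{ze},B_{ze},b_z$ increases no left-hand side of (7), and passing to the high data for $\theta$ decreases no right-hand side. So $(\theta,w)$ is feasible for $f_6(z)$, $f_4(z)$ or $f_3(z)$, according to the row of the table, and that value is at least $\theta$. This gives "$\le$".

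Neither converse used $f_2(\overline p)$ or $f_5(z)$. □

Lemma 1 involves neither intervals nor ratios, and some form of it is unavoidable. For real data with $A=0$, $p=0$, $q_2=0$ and $d=1$, formula (5) is the duality theorem for a feasible linear program.

Evaluated as written, (5) takes $2^{m+2}$ linear programs. The table allows us to do with essentially one per sign vector. List the sign vectors in any order, and go through the list once, as follows.

1. Compute $f_6(z)$ until a value $f_6(z)\ge0$ occurs.
2. Resuming at that $z$, compute $f_4(z)$ until the value $1$ occurs.
3. Resuming at that $z$, compute $f_3(z)$.

The procedure stops, in whichever phase, when the list is exhausted.

**Proposition 1** *Under (A1) and (A2), the procedure solves at most $2^m+2$ linear programs, and the largest value $v$ that it computes equals $\overline f$.*

*Proof* A sign vector is revisited only at the two changes of phase, which gives the count. By Theorem 1, $v\le\overline f$. Suppose that $v<\theta<\overline f$ for some real $\theta$. By part (ii) above, there is a $z$ such that some instance with constraint data $A_{ze},B_{ze},b_z$ has optimal value at least $\theta$. For this instance, (7) is solvable at every level $t\le\theta$. Passing to the high data for $t$, we see that $t$ is a lower bound on $f_6(z)$ if $t\le0$, on $f_4(z)$ if $0\le t\le1$, and on $f_3(z)$ if $t\ge1$.

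Consider the last phase in which $z$ was treated.

- In phase 1, we have $f_6(z)<\min\{\theta,0\}$.
- In phase 2, we have $\theta>v\ge0$ and $f_4(z)<\min\{\theta,1\}$.
- In phase 3, we have $\theta>v\ge1$ and $f_3(z)<\theta$.

Each case contradicts the corresponding lower bound. □

It therefore suffices to solve

- $3$ real fractional linear programs for $\underline f$, instead of $4$;
- at most $2^m+2$ linear programs for $\overline f$, instead of $2^{m+2}$.

## 3 Inequality constrained feasible set

Now let $M(A,B,b)$ be described by

$$
Ax+By\le b,\quad x,y\ge0. \tag{8}
$$

In this section, we put

$$
U:=M(\underline A,\underline B,\overline b),\qquad V:=M(\overline A,\overline B,\underline b),
$$

and we define $f_1$ and $f_2$ as before, using this $U$. The next statement is Theorem 2 of Mostafaee and Hladík (2020), again with the last sentence added. Here even Lemma 1 is not needed.

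**Theorem 2** *Under (A1) and (A2), the program (1) with constraints (8) satisfies (4) and*

$$
\overline f=\max\{g_1(\underline p),\,g_1(\overline p),\,g_2(\underline p),\,g_2(\overline p)\}, \tag{9}
$$

*where*

$$
g_1(p)=\inf_{(x,y)\in V}\frac{p^Tx+\overline{q_1}^Ty+\overline c}{p^Tx+\underline{q_2}^Ty+\underline d},\qquad
g_2(p)=\inf_{(x,y)\in V}\frac{p^Tx+\overline{q_1}^Ty+\overline c}{p^Tx+\overline{q_2}^Ty+\overline d}.
$$

*Both formulae remain true when $f_2(\overline p)$ and $g_2(\underline p)$ are omitted.*

*Proof* Since $x,y\ge0$, every feasible set contains $V$ and is contained in $U$.

(i) The set $U$ is itself a feasible set, so it is the union of all of them. The rest of part (i) in the proof of Theorem 1 applies unchanged.

(ii) Each term in (9) is the optimal value of an instance, which gives "$\ge$". Conversely, take any instance and any real $\theta\le f$. Then (6) is nonnegative on $V$, and it remains so after passing to the high data for $\theta$. By (A2) and the table, one of $g_2(\overline p)$, $g_1(\overline p)$, $g_1(\underline p)$ is at least $\theta$. This gives "$\le$". □

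Thus three real fractional linear programs suffice for each bound.

## 4 Conclusion

Under (A1) and (A2), the optimal value bounds of Mostafaee and Hladík follow from the identity (6), a choice of endpoints by sign, and one application of Farkas' lemma. The shared vector causes no difficulty, because its two occurrences merge into the single term $(1-\theta)p^Tx$. Their paper also studies a model in which $p$ multiplies $x$ in the numerator and $y$ in the denominator. The occurrences do not merge there, and we have not treated that model.
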